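# An Accelerated Multiscale Algorithm for Decentralized Nonconvex-Strongly-Concave Minimax Optimization with Heavy-Tailed and Rough Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic nonconvex-strongly-concave minimax optimization on a network. The gradient noise has only a $p$-th moment, $1<p\le2$, and the stochastic gradients are only $\nu$-Hölder continuous in $p$-th mean. Let $\kappa$ be the condition number, $q=p/(p-1)$ and $\bar\nu=\min\{\nu,1/q\}$. Our Decentralized Clipped Multiscale Accelerated method (DCMA) finds an $\epsilon$-stationary point with
$$\mathcal O\big(\kappa^{q(1+\bar\nu)/2}\,\epsilon^{-2-q(1-\bar\nu)}\big)$$
stochastic first-order oracle (SFO) calls and $\tilde{\mathcal O}(\sqrt\kappa\,\epsilon^{-2})$ communication rounds. At $\nu=1/q$ the SFO bound has an extra logarithmic factor. A lower bound for all randomized algorithms matches the SFO bound when $\nu\ne1/q$, and shows that some logarithmic factor is necessary when $\nu=1/q$. Under the assumptions of DREAM (Chen, Ye and Luo, 2024), the powers of $\kappa$ fall from $3$ to $3/2$ in computation and from $2$ to $1/2$ in communication.

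## 1 Introduction

We study a network of $m$ agents that jointly solve
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}\ f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$
where $\mathcal Y\subseteq\mathbb R^{d_y}$ is nonempty, closed and convex. The function $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\kappa\triangleq L/\mu$. Agent $i$ observes unbiased estimates $G_i(x,y;\xi)$ of $\nabla f_i(x,y)$. In the *online* case, $\xi$ has an arbitrary distribution. In the *offline* case, it is uniform over $n$ local samples, and $N=mn$. We seek an $\epsilon$-stationary point of $P(x)\triangleq\max_{y\in\mathcal Y}f(x,y)$.

For the online case, DM-HSGD (Xian et al., 2021) uses $\mathcal O(\kappa^3\epsilon^{-3})$ SFO calls and as many rounds. DREAM (Chen et al., 2024) reduces the rounds to $\tilde{\mathcal O}(\kappa^2\epsilon^{-2})$, and needs $\mathcal O(N+\sqrt N\kappa^2\epsilon^{-2})$ calls offline. Mancino-Ball et al. (2023) allow regularizers on both variables, with $\mathcal O(\kappa^2\epsilon^{-2})$ rounds.

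On a single machine, two cases with finite variance are now understood. With no continuity assumption on the stochastic gradients, SAPD+ (X. Zhang et al., 2022) and SPDE (H. Zhang et al., 2026) use $\mathcal O(\kappa\epsilon^{-4})$ calls. With average smoothness, VR-SPDE (H. Zhang et al., 2026) uses $\mathcal O(\kappa^{3/2}\epsilon^{-3})$ calls. S. Zhang et al. (2026) show that both rates are optimal for zero-respecting algorithms, and Q. Zhou (2026a) also proves the first lower bound. For finite sums, Q. Zhou (2026b) obtains the rate $\tilde\Theta(N+\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}\epsilon^{-2})$.

These results leave out two common situations. The first is infinite variance. For minimization, the known rates are $\epsilon^{-(q+2)}$ without smooth samples (J. Zhang et al., 2020) and $\epsilon^{-(q+1)}$ with them (Liu et al., 2023; Fradin et al., 2025). Wang et al. (2026) attain the former on networks. Zhang and Gao (2025) study federated minimax problems with such noise, but to our knowledge the optimal dependence on $\kappa$ was unknown even for $m=1$. The second situation is a loss with kinks. Its expectation can be smooth while its sample gradients jump. Average smoothness then fails, and only the $\epsilon^{-4}$ bounds above apply.

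We treat both situations through the condition
$$\big(\mathbb E\|G_i(z;\xi)-G_i(z';\xi)\|^p\big)^{1/p}\le L\|z-z'\|+H\|z-z'\|^\nu,\qquad 0\le\nu<1.\tag{2}$$
Average smoothness is the case $p=2$, $H=0$. Our contributions are as follows.

- For the online case, we determine the SFO complexity as $\epsilon\to0$, up to constants, for every $p\in(1,2]$ and $\nu\ne1/q$. The dependence on $\kappa$ is included. At $\nu=1/q$, the logarithmic factor has an exponent between $(q-1)/2$ and $q$.
- The number of rounds is $\tilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ for all $p$ and $\nu$, both online and offline.
- The lower bound holds for arbitrary randomized algorithms. For $p=2$, this removes the zero-respecting restriction from the two known online bounds, an extension left open by S. Zhang et al. (2026).

**Table 1.** Leading terms as $\epsilon\to0$. Methods marked † run on one machine, and the online ones among them use Moreau-envelope stationarity.

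| Setup | Algorithm | Noise | #SFO | #Communication |
|---|---|---|---|---|
| Online | DM-HSGD | $p=2$, $H=0$ | $\mathcal O(\kappa^3\epsilon^{-3})$ | $\mathcal O(\kappa^3\epsilon^{-3})$ |
| | DREAM | $p=2$, $H=0$ | $\mathcal O(\kappa^3\epsilon^{-3})$ | $\tilde{\mathcal O}(\kappa^2\epsilon^{-2})$ |
| | VR-SPDE† | $p=2$, $H=0$ | $\mathcal O(\kappa^{3/2}\epsilon^{-3})$ | – |
| | SAPD+†, SPDE† | $p=2$, $\nu=0$ | $\mathcal O(\kappa\epsilon^{-4})$ | – |
| | **DCMA** | $\nu>1/q$ or $H=0$ | $\Theta(\kappa^{(q+1)/2}\epsilon^{-(q+1)})$ | $\tilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ |
| | **DCMA** | $\nu=1/q$ | $\tilde\Theta(\kappa^{(q+1)/2}\epsilon^{-(q+1)})$ | $\tilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ |
| | **DCMA** | $\nu<1/q$ | $\Theta(\kappa^{q(1+\nu)/2}\epsilon^{-2-q(1-\nu)})$ | $\tilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ |
| Offline | DREAM | $p=2$, $H=0$ | $\mathcal O(N+\sqrt N\kappa^2\epsilon^{-2})$ | $\tilde{\mathcal O}(\kappa^2\epsilon^{-2})$ |
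| | Q. Zhou (2026b)† | $p=2$, $H=0$ | $\tilde{\mathcal O}(N+\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}\epsilon^{-2})$ | – |
| | **DCMA** | $H=0$ | $\mathcal O(N+(N^{1/p}\kappa+\kappa^q)\epsilon^{-2})$ | $\tilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ |

**Notations.** We write $z=(x,y)\in\mathcal Z\triangleq\mathbb R^{d_x}\times\mathcal Y$, and $z(i)$ is the copy of $z$ held by agent $i$. The projection onto $\mathcal Y$ is $\Pi$. We set
$$\|z\|_*^2=L\|x\|^2+\mu\|y\|^2,\qquad \|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2},\qquad \mathrm{clip}(v,\tau)=v\min\{1,\tau/\|v\|\}.$$
The symbols $C$ and $\lesssim$ stand for absolute constants. Constants in $\mathcal O$, $\Omega$ and $\Theta$ may depend on $p$ and $\nu$.

## 2 Assumptions and Preliminaries

**Assumption 2.1.** $P^*\triangleq\inf_xP(x)>-\infty$.

**Assumption 2.2.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal Z$. The average $f$ is $\mu$-strongly concave in $y\in\mathcal Y$, where $0<\mu\le L$.

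**Assumption 2.3.** $\mathbb E\,G_i(z;\xi)=\nabla f_i(z)$. In the online case, $\mathbb E\|G_i(z;\xi)-\nabla f_i(z)\|^p\le\sigma^p$ for some $\sigma>0$.

**Assumption 2.4.** There is a nondecreasing $\omega:(0,\infty)\to(0,\infty)$, with $\omega(s)/s$ nonincreasing, such that for all distinct $z,z'\in\mathcal Z$,
$$\mathbb E\|G_i(z;\xi)-G_i(z';\xi)\|^p\le\omega(\|z-z'\|)^p.$$

**Assumption 2.5.** The mixing matrix $W$ is symmetric, positive semidefinite, doubly stochastic and supported on the network. Its spectral gap $\delta\triangleq1-\lambda_2(W)$ is positive.

The assumptions of Chen et al. (2024) imply these with $p=2$ and $\omega(s)=Ls$. Condition (2) is the case $\omega(s)=Ls+Hs^\nu$. In the online case, it always holds with $\nu=0$ and $H=2\sigma$.

All agents start from the same $z_0=(x_0,y_0)\in\mathcal Z$. We fix $\Delta>0$ and $\zeta\ge0$ with
$$\Delta\ge P(x_0)-P^*+P(x_0)-f(z_0),\qquad \zeta^2\ge\frac1m\sum_i\|\nabla f_i(z_0)-\nabla f(z_0)\|^2.$$
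The first right-hand side is within a factor $8$ of the quantity $\Psi_0$ used for DREAM.

**Remark 2.1.** Consider group-robust learning with the sample objective
$$\sum_k y_k\,\psi(\langle a_k,x\rangle+b_k)-V(y),\qquad\psi(t)=\min\{1,\max\{0,t\}\}.$$
Here $y$ lies in the simplex, and $V$ is smooth and strongly convex. Suppose that $\|a_k\|\le A$ and that $b_k$ has a conditional density at most $\varrho$ given $a_k$. Moving from $x$ to $x'$ crosses a kink of the $k$-th loss with probability at most $2\varrho A\|x-x'\|$. The resulting gradient jumps are bounded, so their first and second moments are both at most proportional to $\|x-x'\|$. Hence $f_i$ is smooth and (2) holds with $p=2$, $\nu=1/2$, although average smoothness generally fails. DCMA needs $\mathcal O(\kappa^{3/2}\epsilon^{-3}\log^2(1/\epsilon))$ calls for this model.

**Proposition 2.1** (Lin et al., 2020, Lemma 4.3; Chen et al., 2024, Section 2). *Under Assumption 2.2, $P$ is $(\kappa+1)L$-smooth and $\nabla P(x)=\nabla_xf(x,\hat y(x))$, where $\hat y(x)=\arg\max_{y\in\mathcal Y}f(x,y)$.*

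The network enters only through a routine $\mathrm{Mix}$. Given local vectors $g(i)$ with mean $\bar g$, it returns vectors $\hat g(i)$ such that
$$\sum_i\|\hat g(i)-\bar g\|^2\le\rho^2\sum_i\|g(i)-\bar g\|^2.\tag{3}$$
The two implementations below are standard (Scaman et al., 2017; Lu and De Sa, 2021). Appendix A recalls the proof.

**Proposition 2.2.** *For $\rho\in(0,1)$, gossip with $W$ achieves (3) in $\mathcal O(\delta^{-1/2}\log(2/\rho))$ rounds. Summation over a breadth-first spanning tree gives $\hat g(i)=\bar g$ in $\mathcal O(\delta^{-1/2}\log(2m))$ rounds.*

For a center $c\in\mathbb R^{d_x}$, let $f_c(x,y)=f(x,y)+L\|x-c\|^2$. This function is $L$-strongly convex and $3L$-smooth in $x$, so it has a unique saddle point $z^*(c)=(x^*(c),y^*(c))$. We write
$$\mathrm{Gap}_c(x,y)=\max_{y'\in\mathcal Y}f_c(x,y')-\min_{x'}f_c(x',y).$$

## 3 The Proposed Algorithm

### 3.1 Method Overview

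DCMA runs $T$ proximal *stages* and then refines one of the iterates, chosen at random. Let $\eta\in(0,1)$ be a small absolute constant, and let $J\ge1$ be an integer, the number of scales. We set
$$r=\frac{\sqrt\kappa\,\epsilon}L,\qquad\lambda=\eta\mu r=\frac{\eta\epsilon}{\sqrt\kappa},\qquad T=\Big\lceil\frac{L\Delta}{\eta^2\epsilon^2}\Big\rceil,\qquad K=\lfloor\log_4\kappa\rfloor+1,$$
$$S=\lceil200\sqrt\kappa\rceil,\qquad R=\lceil2\log_2S\rceil,\qquad Q=(T+K)S(R+1),\qquad\rho=\frac{\eta}{mQ^6(1+\zeta/\epsilon)},$$
$$r_k=2^kr,\qquad\Sigma_J=\sum_{k=0}^{J-1}2^{-k/q}\omega(r_k),\qquad\pi_k=\frac{2^{-k/q}\omega(r_k)}{\Sigma_J}.$$

The agents use two local estimators. Every call draws new samples, independently across agents.

- $\mathrm{Diff}_i(z,z';s,a,\upsilon)$ estimates $\nabla f_i(z)-\nabla f_i(z')$. Put $\tau=(\omega(s)^p/a)^{q-1}$, $b=\tau a/\upsilon$ and $\theta=\max\{1,\|z-z'\|/s\}$. Draw $n_i\sim\mathrm{Poisson}(b/m)$ and return
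$$\frac mb\sum_{j=1}^{n_i}\mathrm{clip}\big(G_i(z;\xi_j)-G_i(z';\xi_j),\ \theta\tau\big).$$
- $\mathrm{Fresh}_i(z;a)$ estimates $\nabla f_i(z)$. Offline, it returns $\nabla f_i(z)$ exactly. Online, draw five pilot gradients. Let $\hat G$ be the pilot that is the center of the smallest ball containing three pilots. Return $\hat G$ plus the mean of $\lceil(\sigma/a)^q/m\rceil$ independent terms $\mathrm{clip}(G_i(z;\xi)-\hat G,\ a(\sigma/a)^q)$.

Each agent runs the following two algorithms on its own copies of the variables.

> **Algorithm 1.** $\mathrm{Stage}(c,z^0,z^{\rm a},h,\lambda')$, with center $c$, start $z^0=(x^0,y^0)$, anchor $z^{\rm a}$ and anchor gradient estimate $h$.
>
> In $\mathrm{Query}(u,w)$, agent $i$ forms $g(i)=h(i)+\mathrm{Diff}_i(u(i),z^{\rm a}(i);r,\lambda',\lambda'^2/w)$ and receives $\hat g(i)$ from $\mathrm{Mix}$. A subscript selects the $x$- or $y$-block.
>
> Set $v^0=y^0$ and $\bar x^0=x^0$. For $s=1,\dots,S$:
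> 1. $\tilde y^s=\frac{s-1}{s+1}y^{s-1}+\frac2{s+1}v^{s-1}$ and $x^{s,0}=x^0$.
> 2. For $j=1,\dots,R$: $\ x^{s,j}=c-\frac1{2L}\mathrm{Query}_x\big((x^{s,j-1},\tilde y^s),\frac1{S(R-j+1)^2}\big)$. Then $x^s=x^{s,R}$.
> 3. $v^s=\Pi\big(v^{s-1}+\frac s{12L}\mathrm{Query}_y((x^s,\tilde y^s),\frac1S)\big)$.
> 4. $y^s=\frac{s-1}{s+1}y^{s-1}+\frac2{s+1}v^s$ and $\bar x^s=\frac{s-1}{s+1}\bar x^{s-1}+\frac2{s+1}x^s$.
>
> Return $(\bar x^S,y^S)$.

> **Algorithm 2.** DCMA.
> 1. Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$ with a shared seed.
> 2. For $t=0,\dots,T-1$:
>    - If $2^J$ divides $t$, set $h_t(i)=\mathrm{Fresh}_i(z_t(i);\lambda)$.
>    - Otherwise let $2^k$ be the largest power of two dividing $t$, and set $h_t(i)=h_{t-2^k}(i)+\mathrm{Diff}_i(z_t(i),z_{t-2^k}(i);r_k,\pi_k\lambda,\pi_k\lambda^2)$.
>    - Set $z_{t+1}=\mathrm{Stage}(x_t,z_t,z_t,h_t,\lambda)$.
> 3. Set $z'_0=z_{\hat t}$ and $h'(i)=\mathrm{Fresh}_i(z_0'(i);\lambda/\sqrt\kappa)$.
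> 4. For $k=1,\dots,K$, set $z'_k=\mathrm{Stage}(x'_0,z'_{k-1},z'_0,h',2^{-k}\lambda)$.
> 5. Agent $i$ outputs $x'_K(i)$.

The intuition is as follows. A stage moves a distance of about $r$ and tolerates a gradient bias of about $\lambda$. Above the scale $r$, each anchor gradient contains at most one difference per dyadic scale. Scale $r_k$ is renewed about once in $2^k$ stages, so its cost per stage is about $2^{-k}(\omega(r_k)/\lambda)^q$. Under (2), the Hölder part of this cost grows with $k$ when $\nu>1/q$ and decays when $\nu<1/q$.

Below the scale $r$, the stage averages the noise. Its queries *share* one batch, since their weights $w$ sum to at most $3$. The clipping level is that of the whole batch, so each query has small bias even though its variance is large. Giving every query the full accuracy $\lambda$ would lose a factor $\sqrt\kappa$ when $\nu<1/q$.

Several ingredients come from earlier work. The proximal outer loop follows S. Zhang et al. (2021). It is closest to RPDA (Q. Zhou, 2026b), which also keeps an estimator across stages, charges its error to the movement, and ends with a refinement. Algorithm 1 applies the accelerated scheme of Lan (2012) to the dual function, with an inexact oracle in the sense of Devolder et al. (2014); see also Thekumparampil et al. (2019). The anchors build on SPIDER (Fang et al., 2018), nested reference points (D. Zhou et al., 2018) and tree estimators (Arora et al., 2023), with batch sizes allocated as in multilevel Monte Carlo (Giles, 2008). The pilot rule is the robust distance estimator of Nemirovski and Yudin (see Hsu and Sabato, 2016).

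### 3.2 A Reference Trajectory and Its Errors

Variables without an agent index denote a *reference trajectory*. It follows the same updates, but each query returns the exact mean $\bar g$ of the agents' actual estimates $g(i)$.

Number the queries $l=1,\dots,Q$. Every new primal or dual variable is either a convex combination of old ones, or a nonexpansive function of an old one plus a query response scaled by at most $S/L$. By induction, each point held by agent $i$ is within distance
$$D(i)\triangleq\frac{2S}L\sum_{l=1}^Q\|\hat g_l(i)-\bar g_l\|$$
of its reference counterpart. We track four quantities.

- $D\triangleq\max_i\|D(i)\|_{L^2}$ is the consensus error.
- $\alpha_t\triangleq\|\frac1m\sum_i(h_t(i)-\nabla f_i(z_t(i)))\|_{L^2}$ is the anchor error.
- $E_t\triangleq\mathbb E\|z_t-z^*(x_t)\|_*^2$ is the error before stage $t$.
- $F_t\triangleq\mathbb E\|z_{t+1}-z^*(x_t)\|_*^2$ is the error after stage $t$.

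All of them are finite, by induction on the queries using Lemma 3.1 below. They will be compared with
$$\mathcal E\triangleq\eta^2\epsilon^2/L+\kappa^2LD^2.$$
By definition, $\lambda^2\le\mu\mathcal E$ and $L^2D^2\le\mu\mathcal E/\kappa$.

### 3.3 Convergence Analysis

We suppose throughout that $\eta$ is below a sufficiently small absolute constant. The hidden constants in the lemmas do not depend on $\eta$. Define
$$B(a)=m+(\sigma/a)^q\ \text{ (online)},\qquad B(a)=N\ \text{ (offline)}.$$
We split the error of an estimator into its *bias*, the conditional mean given all earlier draws, and a *centered part*. Pilots count as earlier draws.

**Lemma 3.1.** *(a) $\mathrm{Diff}_i$ has bias of norm at most $\theta a$ and conditional variance at most $m\theta^2\upsilon$. One call by all agents costs $2\omega(s)^qa^{2-q}/\upsilon$ SFO calls in expectation.*

*(b) The bias and the centered part of $\mathrm{Fresh}_i$ have second moments at most $Ca^2$ and $Cma^2$, respectively. One call by all agents costs at most $CB(a)$.*

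The next lemma shows that a stage contracts by a constant factor.

**Lemma 3.2.** *Consider a stage with $\lambda'\le\lambda$, and put $z^*=z^*(c)$. Define*
$$d_0=\|z^0-z^*\|_{L^2},\qquad d_{\rm a}=\|z^{\rm a}-z^*\|_{L^2},\qquad\alpha=\Big\|\frac1m\sum_i\big(h(i)-\nabla f_i(z^{\rm a}(i))\big)\Big\|_{L^2},$$
*and $\mathcal N=\alpha^2+L^2D^2+\lambda'^2(1+d_{\rm a}^2/r^2)$. Then*
$$\mathbb E\,\mathrm{Gap}_c(\bar x^S,y^S)\le\frac{\mu d_0^2}{400}+\frac{C\mathcal N}\mu.$$
*Moreover, every query point $u$ satisfies $\mathbb E\|u-z^*\|^2\lesssim d_0^2+\mathcal N/\mu^2$.*

The anchor errors are controlled by the movement of the iterates, with no loss in the number of scales.

**Lemma 3.3.** *We have*
$$\sum_{t<T}\alpha_t^2\lesssim T\mu\mathcal E+\eta^2\mu^2\sum_{t<T}\mathbb E\|z_{t+1}-z_t\|^2.$$

The decrease of the Moreau envelope pays for this movement.

**Lemma 3.4.** *We have $\sum_{t<T}(E_t+F_t+\alpha_t^2/\mu)\lesssim T\mathcal E$. With $c=x_0'$, we also have*
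$$\mathbb E\|z_k'-z^*(c)\|_*^2\lesssim4^{-k}\mathcal E\quad(0\le k\le K),\qquad\mathbb E\,\mathrm{Gap}_c(z'_K)\lesssim\mathcal E/\kappa.$$

Finally, the choice of $\rho$ makes the consensus error negligible.

**Lemma 3.5.** *We have $L\mathcal E\lesssim\eta^2\epsilon^2$.*

These lemmas yield the main result.

**Theorem 3.1.** *Let Assumptions 2.1–2.5 hold, and let $\epsilon^2\le L\Delta$ and $J\ge1$. Then DCMA ensures $\mathbb E\|\nabla P(x_K'(i))\|^2\le\epsilon^2$ for every agent $i$. The expected total number of SFO calls is*
$$\mathcal O\left(B\Big(\frac\epsilon\kappa\Big)+\frac{L\Delta}{2^J\epsilon^2}B\Big(\frac\epsilon{\sqrt\kappa}\Big)+\Big(\frac{L\Delta}{\epsilon^2}+\kappa^{q/2}\Big)\Big(\frac{\sqrt\kappa\,\Sigma_J}\epsilon\Big)^q\right),\tag{4}$$
*and every agent has the same expected share. The number of rounds is*
$$\mathcal O\left(\Big(\frac{L\Delta}{\epsilon^2}+\log(2\kappa)\Big)\frac{\sqrt\kappa\,\log(2\kappa)}{\sqrt\delta}\,\mathcal L\right),$$
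*where $\mathcal L=\log(2/\rho)$ with gossip and $\mathcal L=\log(2m)$ with a spanning tree.*

To specialize to (2), put $\ell=\log_2(2\sigma/(\sqrt\kappa\epsilon))$ and
$$\Lambda=L\sigma^{q-1}+\begin{cases}H^{1/\nu}\sigma^{q-1/\nu},&\nu>1/q,\\ H^q\ell^{\,q},&\nu=1/q,\\ H^q(\sqrt\kappa\,\epsilon/L)^{\nu q-1},&\nu<1/q.\end{cases}\tag{5}$$
Let $\bar r=\min\{\sigma/L,(\sigma/H)^{1/\nu}\}$ if $\nu\ge1/q$ and $H>0$. Otherwise let $\bar r=\sigma/L$.

**Corollary 3.1.** *Suppose that (2) holds and $\epsilon^2\le L\Delta\kappa^{-q/2}$.*

*(a) In the online case, suppose also that $r\le\bar r$ and $m\le(\sqrt\kappa\sigma/\epsilon)^q$. For a suitable $J$, the SFO complexity is*
$$\mathcal O\Big((\kappa\sigma/\epsilon)^q+\Delta\Lambda\,(\sqrt\kappa/\epsilon)^{q+1}\Big).$$

*(b) In the offline case with $H=0$, a suitable $J$ gives $\mathcal O\big(N+(N^{1/p}\kappa+\kappa^q)L\Delta\epsilon^{-2}\big)$.*

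The conditions on $\epsilon$ hold whenever it is small enough. For $p=2$ and $H=0$, the two bounds are
$$\mathcal O(\kappa^2\sigma^2\epsilon^{-2}+\kappa^{3/2}L\Delta\sigma\epsilon^{-3})\qquad\text{and}\qquad\mathcal O\big(N+(\sqrt N\kappa+\kappa^2)L\Delta\epsilon^{-2}\big).$$
Both improve on DREAM. The first, and the second when $N\ge\kappa^2$, agree with the single-machine rates in Table 1.

## 4 Lower Bounds

We allow any randomized algorithm and unlimited communication. In each oracle query, the algorithm chooses an agent and a list of points whose length is at most an arbitrary fixed number. It receives $G_i$ at these points for one new hidden sample. DCMA uses lists of at most two points.

**Theorem 4.1.** *Fix $m\ge1$, $p\in(1,2]$, $\nu\in[0,1)$, $H\ge0$ and $L,\mu,\Delta,\sigma>0$ with $\kappa\ge8$. If $\nu=0$, suppose $H\le2\sigma$. Let $\epsilon$ be sufficiently small in terms of these parameters. Suppose an algorithm guarantees $\mathbb E\|\nabla P(x_{\rm out})\|\le\epsilon$ on all online instances, of all dimensions, that satisfy Assumptions 2.1–2.3 and (2) with initial gap at most $\Delta$. Then its worst-case expected number of queries is*
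$$\Omega\big(\Delta\Lambda'(\sqrt\kappa/\epsilon)^{q+1}\big),$$
*where $\Lambda'$ is (5) with $\ell^{\,q}$ replaced by $\ell^{(q-1)/2}$.*

The term $(\kappa\sigma/\epsilon)^q$ in Corollary 3.1(a) is of lower order as $\epsilon\to0$. Thus DCMA is optimal up to constants for $\nu\neq1/q$. For $H>0$, the rate $\epsilon^{-(q+1)}$ of smooth samples is attainable if and only if $\nu>1/q$.

The proof combines the hard minimization instance of Arjevani et al. (2023) with the quadratic lifting of S. Zhang et al. (2026). We choose the length scale of the instance to fit (2). At the critical exponent, we use one copy for each dyadic scale.

## 5 Conclusion and Future Work

We have determined how the tails and the roughness of stochastic gradients affect the sample complexity of nonconvex-strongly-concave minimax optimization. The optimal rates are compatible with $\tilde{\mathcal O}(\sqrt\kappa\epsilon^{-2})$ communication rounds.

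Three limitations remain. At $\nu=1/q$, our upper and lower bounds differ in the power of the logarithm. Our offline bound is weaker than the best single-machine bound when $p=2$ and $\kappa\gg\sqrt N$. Our lower bound concerns samples only, so we make no optimality claim for communication.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. *AISTATS*, 2024.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
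- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. Preprint, 2025.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- Z. Liu, J. Zhang, Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. *COLT*, 2023.
- Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
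- G. Mancino-Ball, M. Khan, Y. Xu. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113, 2023.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.
- M. Wang, Z. Liu, L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435, 2026.
- W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. *NeurIPS*, 2021.
- H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747, 2026.
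- J. Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.
- S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.
- X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.
- X. Zhang, H. Gao. Federated stochastic minimax optimization under heavy-tailed noises. Preprint, 2025.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
- Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026a.
- Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026b.

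# Supplementary Material

## A Some Useful Lemmas

Let $M(c)=\min_x\{P(x)+L\|x-c\|^2\}=f_c(z^*(c))$. Then $P^*\le M(c)\le P(c)$.

**Lemma A.1.** *For all $c,c'$ and all $z=(x,y)\in\mathcal Z$:*

*(a) $\|z-z^*(c)\|_*^2\le2\,\mathrm{Gap}_c(z)$.*

*(b) $\|z^*(c)-z^*(c')\|_*^2\le4L\|c-c'\|^2$.*

*(c) $M(c')\le M(c)-L\|c-x^*(c)\|^2+L\|c'-x^*(c)\|^2$.*

*(d) $\|z_0-z^*(x_0)\|_*^2\le5\Delta$.*

*(e) $\|\nabla P(x)\|^2\le16\kappa L\,\mathrm{Gap}_c(z)+8L^2\|x-c\|^2$.*

*Proof.* (a) The gap is at least $f_c(x,y^*(c))-f_c(x^*(c),y)$. Apply strong convexity and strong concavity at the saddle point.

(b) The operator $(\nabla_xf_c,-\nabla_yf_c)$ is $1$-strongly monotone with respect to $\|\cdot\|_*$. Adding the variational inequalities of the two saddle points gives
$$\|z^*(c)-z^*(c')\|_*^2\le2L\langle c-c',x^*(c)-x^*(c')\rangle\le2\sqrt L\,\|c-c'\|\,\|z^*(c)-z^*(c')\|_*.$$

(c) Use $x^*(c)$ as a candidate in the definition of $M(c')$.

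(d) Write $(x^*,y^*)=z^*(x_0)$. We have $L\|x_0-x^*\|^2=M(x_0)-P(x^*)\le\Delta$. Also $f(x_0,y^*)=f_{x_0}(x_0,y^*)\ge M(x_0)\ge P^*$. Strong concavity around $\hat y(x_0)$ therefore gives
$$\mu\|y_0-y^*\|^2\le4\big(P(x_0)-f(z_0)\big)+4\big(P(x_0)-f(x_0,y^*)\big)\le4\Delta.$$

(e) The function $P+L\|\cdot-c\|^2$ is $4\kappa L$-smooth. Its suboptimality at $x$ is at most $\mathrm{Gap}_c(z)$. Hence $\|\nabla P(x)+2L(x-c)\|^2\le8\kappa L\,\mathrm{Gap}_c(z)$, which implies the claim. ∎

*Proof of Proposition 2.2.* Let $\mathsf T_k$ be the Chebyshev polynomial, and put
$$\mathsf p_k(s)=\frac{\mathsf T_k(s/(1-\delta/2))}{\mathsf T_k(1/(1-\delta/2))}.$$
Then $\mathsf p_k(1)=1$, and $|\mathsf p_k|\le2(1+\sqrt\delta)^{-k}$ on $[0,1-\delta]$. Applying $\mathsf p_k(W)$ takes $k$ rounds, which proves the first claim.

If $2(1+\sqrt\delta)^{-k}<1/m$, every entry of $\mathsf p_k(W)$ is positive. The diameter of the network is then at most $k$. Summing up a breadth-first tree and broadcasting the mean takes at most $2k$ rounds. ∎

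## B The Proof of Lemma 3.1

Every vector $X$ satisfies
$$\|X-\mathrm{clip}(X,\tau)\|\le\tau^{1-p}\|X\|^p,\qquad\|\mathrm{clip}(X,\tau)\|^2\le\tau^{2-p}\|X\|^p.\tag{6}$$

(a) Let $X=G_i(z;\xi)-G_i(z';\xi)$. Assumption 2.4 gives $\mathbb E\|X\|^p\le(\theta\omega(s))^p$. The estimator is a compound Poisson sum. Its mean is $\mathbb E\,\mathrm{clip}(X,\theta\tau)$ and its variance is $\frac mb\mathbb E\|\mathrm{clip}(X,\theta\tau)\|^2$. Since $\omega(s)^p\tau^{1-p}=a$, (6) bounds the bias by $\theta a$ and the variance by $m\theta^2\tau a/b=m\theta^2\upsilon$. The expected cost is $2b=2\omega(s)^qa^{2-q}/\upsilon$.

(b) The offline case is immediate. In the online case, suppose three pilots lie within distance $t$ of $\nabla f_i(z)$. The selected ball then has radius at most $2t$, and it contains one of these three. Hence $\|\hat G-\nabla f_i(z)\|\le3t$. Markov's inequality and a union bound give
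$$\Pr\big(\|\hat G-\nabla f_i(z)\|>3t\big)\le10(\sigma/t)^{3p}.$$
It follows that $\mathbb E\|\hat G-\nabla f_i(z)\|^{2p}\lesssim\sigma^{2p}$.

Let $Y$ be the conditional expectation of $\|G_i(z;\xi)-\hat G\|^p/\sigma^p$ given the earlier draws. Then $Y\le2+2\|\hat G-\nabla f_i(z)\|^p/\sigma^p$, so $\mathbb EY^2\lesssim1$. The threshold $\tau=a(\sigma/a)^q$ satisfies $\sigma^p\tau^{1-p}=a$. By (6), the bias is at most $aY$, and the conditional variance is at most $m\tau aY/(\sigma/a)^q=ma^2Y$. The cost is at most $6m+(\sigma/a)^q$. ∎

## C The Proof of Lemma 3.2

For a query at the reference point $u$ with weight $w$, write $\bar g=\nabla f(u)+e'+e''$. Here $e''$ is the mean of the centered parts of the current $\mathrm{Diff}_i$ calls, so it has conditional mean zero. Let $\beta<\infty$ be the smallest number such that
$$\|e'\|_{L^2}\le\beta,\qquad\sqrt w\,\|e''\|_{L^2}\le\beta$$
for all queries of the stage. We first bound the errors in terms of $\beta$, and then bound $\beta$.

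Put $a_s=s/(12L)$, $A_s=s(s+1)/(24L)$ and $A=A_S$. Then
$$\frac{a_s}{A_s}=\frac2{s+1},\qquad\frac{a_s^2}{A_s}\le\frac1{6L},\qquad\frac{S^2}{24L}\le A\le\frac{S^2}{12L},\qquad\frac{1600}\mu\le A\lesssim\frac1\mu.$$
Write $z^*=(x^*,y^*)$ and $U=\max\{d_0,\max_{s\le S}\|v^s-y^*\|_{L^2}\}$. Each $\tilde y^s$ is a deterministic convex combination of $v^0,\dots,v^{s-1}$, so $\|\tilde y^s-y^*\|_{L^2}\le U$.

**The primal steps.** The minimizer $x(y)$ of $f_c(\cdot,y)$ is the fixed point of the $\frac12$-contraction $x\mapsto c-\nabla_xf(x,y)/(2L)$. Hence $x(\cdot)$ is $1$-Lipschitz. Since $x(y^*)=x^*$, we have $\|x^0-x(\tilde y^s)\|_{L^2}\le2U$. The $j$-th primal query has error at most $2\beta\sqrt S(R-j+1)$ in $L^2$. Unrolling the contraction gives, for $0\le j\le R$,
$$\|x^{s,j}-x(\tilde y^s)\|_{L^2}\le2^{1-j}U+\frac{4\beta\sqrt S\,(R-j+1)}L.\tag{7}$$
Let $\chi_s=\|\nabla_xf_c(x^s,\tilde y^s)\|^2/L\le9L\|x^s-x(\tilde y^s)\|^2$. Since $2^{-R}\le S^{-2}$, (7) yields
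$$\mathbb E\chi_s\le72LU^2/S^4+288\beta^2S/L.\tag{8}$$

**The dual steps.** Define
$$\varphi(y)=\min_xf_c(x,y),\qquad\ell_s(y)=f_c(x^s,\tilde y^s)+\langle\nabla_yf(x^s,\tilde y^s),y-\tilde y^s\rangle.$$
Concavity gives $\varphi(y)\le f_c(x^s,y)\le\ell_s(y)$ on $\mathcal Y$. Strong convexity in $x$ and smoothness give
$$\varphi(y)\ge f_c(x^s,y)-\frac{\|\nabla_xf_c(x^s,y)\|^2}{2L}\ge\ell_s(y)-\frac{3L}2\|y-\tilde y^s\|^2-\chi_s.$$
Apply this at $y^s$. Since $\ell_s$ is affine and $y^s-\tilde y^s=(a_s/A_s)(v^s-v^{s-1})$, we obtain
$$A_s\varphi(y^s)\ge A_{s-1}\varphi(y^{s-1})+a_s\ell_s(v^s)-\tfrac14\|v^s-v^{s-1}\|^2-A_s\chi_s.\tag{9}$$
Let $e_s$ be the error in the $y$-block of the $s$-th dual query. For $y\in\mathcal Y$, optimality of the projection gives
$$a_s\big(\ell_s(y)-\ell_s(v^s)\big)\le\tfrac12\|v^{s-1}-y\|^2-\tfrac12\|v^s-y\|^2-\tfrac12\|v^s-v^{s-1}\|^2+a_s\langle e_s,v^s-y\rangle.$$
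We also have $a_s\langle e_s,v^s-v^{s-1}\rangle\le a_s^2\|e_s\|^2+\frac14\|v^s-v^{s-1}\|^2$. Combine these with (9), sum over $s\le k$, and use convexity in $x$. Pathwise, for all $y\in\mathcal Y$,
$$A_k\big(f_c(\bar x^k,y)-\varphi(y^k)\big)+\tfrac12\|v^k-y\|^2\le\tfrac12\|y^0-y\|^2+\Big\langle\sum_{s\le k}a_se_s,\ y^*-y\Big\rangle+\Gamma_k,\tag{10}$$
where
$$\Gamma_k=\sum_{s\le k}\big(a_s\langle e_s,v^{s-1}-y^*\rangle+a_s^2\|e_s\|^2+A_s\chi_s\big).$$
The centered part of $e_s$ does not contribute to the mean of the inner product. Moreover, $\mathbb E\|e_s\|^2\le4S\beta^2$ and $\sum_sa_s^2\le2A^2/S$. Together with (8), this gives
$$\mathbb E\Gamma_k\le A\beta U+8A^2\beta^2+6U^2/S+6912A^2\beta^2\le U^2/4+CA^2\beta^2.$$

Take $y=y^*$ in (10). The first term is nonnegative, because $f_c(\bar x^k,y^*)\ge\varphi(y^*)\ge\varphi(y^k)$. Maximizing the expectations over $k$ gives $U^2/2\le d_0^2/2+U^2/4+CA^2\beta^2$. Thus
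$$U^2\le2d_0^2+CA^2\beta^2,\qquad\mathbb E\Gamma_S\le d_0^2/2+CA^2\beta^2.$$
By (7) and $\sqrt S(R+1)\lesssim\kappa$, every query point satisfies
$$\mathbb E\|u-z^*\|^2\lesssim d_0^2+\beta^2/\mu^2.\tag{11}$$

Next take $k=S$ and $y=\hat y\triangleq\hat y(\bar x^S)$ in (10), and write $\mathcal G=\mathrm{Gap}_c(\bar x^S,y^S)$. Young's inequality gives
$$A\mathcal G\le\|y^0-y^*\|^2+2\|\hat y-y^*\|^2+\tfrac14\Big\|\sum_sa_se_s\Big\|^2+\Gamma_S.$$
By strong concavity, $\frac\mu2\|\hat y-y^*\|^2\le f_c(\bar x^S,\hat y)-f_c(\bar x^S,y^*)\le\mathcal G$. So the second term on the right is at most $A\mathcal G/2$. The centered parts are orthogonal, so $\|\sum_sa_se_s\|_{L^2}\le(1+\sqrt2)A\beta$. Therefore
$$\mathbb E\mathcal G\le3d_0^2/A+CA\beta^2\le\mu d_0^2/500+C\beta^2/\mu.\tag{12}$$

**The bound on $\beta$.** For a query at $u$, the factor $\theta(i)$ used by agent $i$ satisfies
$$\mathbb E\theta(i)^2\le\Theta_u\triangleq1+\big(3\,\mathbb E\|u-z^{\rm a}\|^2+6D^2\big)/r^2.$$
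The term $e'$ consists of the anchor error, the clipping bias, and the mean of $\nabla f_i(u(i))-\nabla f_i(u)$. Lemma 3.1(a) and conditional independence across agents give
$$\|e'\|_{L^2}\le\alpha+\lambda'\sqrt{\Theta_u}+LD,\qquad w\,\mathbb E\|e''\|^2\le\lambda'^2\Theta_u.$$
By (11) and $\lambda'/r\le\eta\mu$, we get $\beta^2\lesssim\mathcal N+\eta^2(\mu^2d_0^2+\beta^2)$. For small $\eta$, this implies $\beta^2\lesssim\mathcal N+\eta^2\mu^2d_0^2$. Substituting into (11) and (12) proves the lemma. ∎

## D The Proof of Lemma 3.3

For $s$ not divisible by $2^J$, let $2^{k(s)}$ be the largest power of two dividing $s$. Unroll the definition of $h_t(i)$. Its error is the error of one $\mathrm{Fresh}_i$ call plus the errors of the $\mathrm{Diff}_i$ calls made at the times
$$\mathcal C_t=\{s:\ 2^J\nmid s,\ \ s\le t<s+2^{k(s)}\}.$$
These times have distinct values of $k(s)$, so $\sum_{s\in\mathcal C_t}\pi_{k(s)}\le1$.

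Let $\theta_s(i)$ be the factor used at time $s$. By Lemma 3.1(a) and Cauchy–Schwarz, the total bias of the differences at agent $i$ has squared norm at most $\lambda^2\sum_{s\in\mathcal C_t}\pi_{k(s)}\theta_s(i)^2$. The centered parts are orthogonal across times and agents. Together with Lemma 3.1(b), this gives
$$\alpha_t^2\lesssim\lambda^2+\frac{\lambda^2}m\sum_i\sum_{s\in\mathcal C_t}\pi_{k(s)}\,\mathbb E\theta_s(i)^2.$$
For $k=k(s)$, we have
$$\mathbb E\theta_s(i)^2\le1+\frac{6D^2+3\,\mathbb E\|z_s-z_{s-2^k}\|^2}{4^kr^2}\le1+\frac{6D^2}{r^2}+\frac3{2^kr^2}\sum_{l=s-2^k}^{s-1}\mathbb E\|z_{l+1}-z_l\|^2.$$
Each such $s$ belongs to at most $2^k$ sets $\mathcal C_t$. For fixed $k$, the ranges of $l$ are disjoint. Summing over $t$ and using $\sum_k\pi_k=1$ gives
$$\sum_{t<T}\alpha_t^2\lesssim T\lambda^2+\frac{\lambda^2}{r^2}\Big(TD^2+\sum_{l<T}\mathbb E\|z_{l+1}-z_l\|^2\Big).$$
The claim follows from $\lambda/r=\eta\mu$ and the definition of $\mathcal E$. ∎

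## E The Proof of Lemma 3.4

All sums run over $0\le t<T$. In stage $t$, we have $\mu d_0^2=\mu d_{\rm a}^2\le E_t$. Lemmas 3.2 and A.1(a) give
$$F_t\le E_t/200+C\big(\alpha_t^2/\mu+\mathcal E+\eta^2E_t\big).$$
Since $\mu\,\mathbb E\|z_{t+1}-z_t\|^2\le2(E_t+F_t)$, Lemma 3.3 gives
$$\sum\alpha_t^2/\mu\lesssim T\mathcal E+\eta^2\sum(E_t+F_t).\tag{13}$$
For small $\eta$, these two bounds imply
$$\sum F_t\le\frac1{100}\sum E_t+CT\mathcal E.\tag{14}$$

Let $X_t=L\,\mathbb E\|x_t-x^*(x_t)\|^2$. Telescoping Lemma A.1(c) gives $\sum X_t\le\Delta+\sum F_t$. By Lemma A.1(b),
$$E_{t+1}\le2F_t+8L\,\mathbb E\|x_{t+1}-x_t\|^2\le18F_t+16X_t.$$
With $E_0\le5\Delta$ from Lemma A.1(d), we obtain $\sum E_t\le21\Delta+34\sum F_t$. Combine this with (14) and $\Delta\le T\mathcal E$ to get $\sum(E_t+F_t)\lesssim T\mathcal E$. The bound on $\sum\alpha_t^2$ follows from (13).

For the refinement, put $E_k'=\mathbb E\|z_k'-z^*(x_0')\|_*^2$. The index $\hat t$ is independent of the first $T$ stages, so $E'_0=\frac1T\sum E_t\lesssim\mathcal E$. In the $k$-th refinement stage, we have
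$$\alpha^2\lesssim\lambda^2/\kappa,\qquad L^2D^2\le\mu\mathcal E/\kappa,\qquad\mu d_{\rm a}^2\le E_0',\qquad\lambda'=2^{-k}\lambda.$$
Since $4^k\le4\kappa$, it follows that $\mathcal N\lesssim4^{-k}\mu\mathcal E$. Hence
$$E_k'/2\le\mathbb E\,\mathrm{Gap}_{x'_0}(z_k')\le E_{k-1}'/400+C4^{-k}\mathcal E.$$
By induction, both $E_k'$ and the expected gap are at most $C4^{-k}\mathcal E$. Finally, $4^K\ge\kappa$. ∎

## F The Proof of Lemma 3.5

By Lemma 3.4, every stage has $\mu d_0^2$, $\mu d_{\rm a}^2$ and $\mathcal N/\mu$ at most $CT\mathcal E$. Also,
$$\mathbb E\max_{t\le T}\|z_t-z_0\|^2\le T\sum_{t<T}\mathbb E\|z_{t+1}-z_t\|^2\lesssim T^2\mathcal E/\mu.$$
Combine this with Lemma 3.2 and $D^2\le\mathcal E/\mu$. Every query point or anchor $u(i)$ of every agent then satisfies
$$\mathbb E\|u(i)-z_0\|^2\lesssim T^2\mathcal E/\mu.$$
In particular, $\lambda^2\mathbb E\theta^2\lesssim T^2L\mathcal E$ in every call of $\mathrm{Diff}_i$.

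The vector $g(i)-\nabla f_i(u(i))$ is a sum of at most $T+1$ estimator errors. Since $1/w\le SR^2$, Lemma 3.1 bounds the second moment of each by $CmSR^2T^2L\mathcal E$. Moreover,
$$\mathbb E\|\nabla f_i(u(i))-\nabla f_i(z_0)\|^2\lesssim T^2\kappa L\mathcal E.$$
As $\kappa\le S^2$ and $TSR\le Q$, every query satisfies
$$\sum_i\mathbb E\|g(i)-\bar g\|^2\le\sum_i\mathbb E\|g(i)-\nabla f(z_0)\|^2\lesssim m^2(\zeta^2+Q^4L\mathcal E).$$
By (3), Minkowski's inequality and the choice of $\rho$,
$$\kappa^2L^2D^2\lesssim\kappa^2S^2Q^2\rho^2m^2(\zeta^2+Q^4L\mathcal E)\le Q^{12}\rho^2m^2(\zeta^2+L\mathcal E)\le\eta^2(\epsilon^2+L\mathcal E).$$
Thus $L\mathcal E\lesssim\eta^2\epsilon^2+\eta^2L\mathcal E$. Since $\mathcal E$ is finite, the last term can be absorbed for small $\eta$. ∎

## G The Proof of Theorem 3.1 and Corollary 3.1

**Accuracy.** Lemmas A.1(e) and 3.4 give
$$\mathbb E\|\nabla P(x_K')\|^2\lesssim L\mathcal E+L(E_K'+E_0')\lesssim L\mathcal E.$$
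By Proposition 2.1 and Lemma 3.5,
$$\mathbb E\|\nabla P(x_K'(i))\|^2\lesssim L\mathcal E+\kappa^2L^2D^2\lesssim\eta^2\epsilon^2.$$
We fix $\eta$ small enough that the resulting bound is at most $\epsilon^2$.

**Communication.** The algorithm calls $\mathrm{Mix}$ exactly $Q$ times. Proposition 2.2 gives the stated number of rounds.

**Computation.** We apply Lemma 3.1 to three kinds of calls.

- The calls of $\mathrm{Fresh}$ cost at most $C(1+T2^{-J})B(\lambda)+CB(\lambda/\sqrt\kappa)$.
- There are at most $T2^{-k}$ anchor differences at scale $r_k$. Together they cost at most
$$2T\sum_{k<J}2^{-k}\pi_k^{1-q}\big(\omega(r_k)/\lambda\big)^q=2T(\Sigma_J/\lambda)^q.$$
- The weights in a stage sum to at most $1+\sum_{j\ge1}j^{-2}<3$. A stage therefore costs at most $6(\omega(r)/\lambda')^q\le6(\Sigma_J/\lambda')^q$. Since $2^K\le2\sqrt\kappa$, all stages together cost $\mathcal O((T+\kappa^{q/2})(\Sigma_J/\lambda)^q)$.

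Adding these gives (4). The batch distributions are the same for all agents, so their expected shares are equal.

**Corollary 3.1(a).** Let $J$ be the least integer with $r_J>\bar r$. Then $1\le J\le\ell$. Since $Lr/\epsilon^2=\sqrt\kappa/\epsilon$, the hypotheses reduce (4) to
$$\mathcal O\left(\Big(\frac{\kappa\sigma}\epsilon\Big)^q+\Delta\Big(\frac{\sqrt\kappa}\epsilon\Big)^{q+1}\Big[\frac{\sigma^q}{\bar r}+\Big(\sum_{k<J}\big(Lr_k^{1/p}+Hr_k^{\nu-1/q}\big)\Big)^q\Big]\right).$$
The definition of $\bar r$ gives $\sigma^q/\bar r\le\Lambda$. The terms with $L$ contribute $\mathcal O(L^q\bar r^{\,q-1})=\mathcal O(L\sigma^{q-1})$. The terms with $H$ contribute

- $\mathcal O(H^q\bar r^{\,\nu q-1})=\mathcal O(H^{1/\nu}\sigma^{q-1/\nu})$ if $\nu>1/q$;
- $\mathcal O(H^qJ^q)$ if $\nu=1/q$;
- $\mathcal O(H^qr^{\nu q-1})$ if $\nu<1/q$.

So the bracket is $\mathcal O(\Lambda)$.

**Corollary 3.1(b).** Here $\Sigma_J=\mathcal O(Lr2^{J/p})$, and (4) becomes
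$$\mathcal O\Big(N+\frac{L\Delta}{\epsilon^2}\big(N2^{-J}+\kappa^q2^{J(q-1)}\big)\Big).$$
Take $J=\max\{1,\lceil\log_2(N^{1/q}/\kappa)\rceil\}$. ∎

## H The Proof of Theorem 4.1

We use the randomly rotated instance of Arjevani et al. (2023, Section 4, Lemmas 6 and 7), with their smoothed zero-chain estimator.

**Proposition H.1.** *There is an absolute constant $C_0\ge1$ with the following property. Fix an integer $T'\ge8$, a number $\vartheta\in(0,1]$, and a bound on the number of points per query. There exist a dimension and a random pair $(F,V)$ of a function and a vector field such that:*

*(a) Always, $F(0)-\inf F\le C_0T'$ and $\|V\|\le C_0$, and both $\nabla F$ and $V$ are $C_0$-Lipschitz.*

*(b) Let the oracle return $\nabla F(u)+(\xi/\vartheta-1)V(u)$ with $\xi\sim\mathrm{Bernoulli}(\vartheta)$. Any randomized algorithm making at most $T'/(8\vartheta)$ queries outputs a point with $\|\nabla F\|\ge1/2$ with probability at least $1/2$.*

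The formula for $V$ in their construction does not involve $\vartheta$. The bounds on $V$ are thus their variance and mean-squared smoothness bounds at $\vartheta=1/2$. Part (b) is their bound of $(T'-\log4)/(2\vartheta)$ rounds, with the output counted as one more query.

**Lemma H.1.** *Let $\kappa\ge8$. Suppose the positive numbers $s_1,\dots,s_I$ and $\sigma_1,\dots,\sigma_I$ satisfy*
$$50C_0r\le s_k\le\frac{\sqrt\kappa\,\Delta}{1200C_0\sqrt I\,\epsilon},\qquad\sum_k\sigma_k^p\le\sigma^p,\tag{15}$$
$$\sum_k\sigma_k^p\min\{2,t/s_k\}^p\le(Lt/2+Ht^\nu)^p\quad\text{for all }t>0.\tag{16}$$
*Then every algorithm as in Theorem 4.1 has worst-case expected query count*
$$\Omega\Big(I^{(q-1)/2}\,\Delta\,(\sqrt\kappa/\epsilon)^{q+1}\min_k\sigma_k^q/s_k\Big).$$

*Proof.* Set
$$\gamma=\frac{50\epsilon}{\sqrt{\kappa I}},\qquad T_k=\Big\lfloor\frac\Delta{3C_0I\gamma s_k}\Big\rfloor,\qquad\vartheta_k=\min\Big\{1,\Big(\frac{2C_0\gamma}{\sigma_k}\Big)^q\Big\}.$$
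By (15), $T_k\ge8$. Draw independent pairs $(F_k,V_k)$ from Proposition H.1 with parameters $(T_k,\vartheta_k)$. Split $y$ into blocks $y^{(1)},\dots,y^{(I)}$, and define
$$\Phi(y)=\sum_k\gamma s_kF_k(y^{(k)}/s_k).$$
By (15), $C_0\gamma/s_k\le\mu$, so $\Phi$ is $\mu$-smooth. Also $\Delta_\Phi\triangleq\Phi(0)-\inf\Phi\le\Delta/3$.

Give every agent the same unconstrained function
$$f(x,y)=\Phi(y)-\mu\|y-ax\|^2,\qquad a=\sqrt\kappa/4,$$
and let $z_0=0$. This function is $\mu$-strongly concave in $y$. Its smoothness constant is at most $\mu(3+2a^2)\le L/2$. We have $P(x)\ge\Phi(ax)\ge\inf\Phi$ and
$$P(0)-f(0,0)\le\|\nabla\Phi(0)\|^2/(2\mu)\le\Delta_\Phi.$$
So the initial gap is at most $3\Delta_\Phi\le\Delta$.

The maximizer $\hat y=\hat y(x)$ satisfies $\nabla\Phi(\hat y)=2\mu(\hat y-ax)$, and $\nabla P(x)=a\nabla\Phi(\hat y)$. Smoothness of $\Phi$ gives $\|\nabla\Phi(ax)\|\le\frac32\|\nabla\Phi(\hat y)\|$. Hence
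$$\|\nabla P(x)\|\ge\frac{\sqrt\kappa}6\,\|\nabla\Phi(ax)\|.\tag{17}$$

The oracle adds $\gamma(\xi_k/\vartheta_k-1)V_k(y^{(k)}/s_k)$ to block $k$ of $\nabla_yf$, with independent $\xi_k\sim\mathrm{Bernoulli}(\vartheta_k)$. The $L^p$ norm of $\xi_k/\vartheta_k-1$ is at most $2\vartheta_k^{-1/q}$, and it vanishes if $\vartheta_k=1$. The noise in block $k$ therefore has $L^p$ norm at most $\sigma_k$. Its increment over a distance at most $t$ has $L^p$ norm at most $\sigma_k\min\{2,t/s_k\}$. Since $p\le2$, the $p$-th power of a Euclidean norm is at most the sum of the $p$-th powers of its block norms. Thus (15) gives Assumption 2.3. Condition (2) follows from (16), the $L/2$-smoothness of $f$, and Minkowski's inequality.

Suppose the expected number of queries is at most $\min_kT_k/(32\vartheta_k)$ on every instance. Fix $k$, and regard the other blocks as internal randomness. The algorithm then becomes an algorithm for $F_k$ with output $ax_{\rm out}^{(k)}/s_k$. By Markov's inequality, it exceeds $T_k/(8\vartheta_k)$ queries with probability at most $1/4$. Applying Proposition H.1(b) to its truncation gives
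$$\mathbb E\big\|\nabla F_k(ax_{\rm out}^{(k)}/s_k)\big\|\ge1/8.$$
Jensen's inequality for the Euclidean norm now yields $\mathbb E\|\nabla\Phi(ax_{\rm out})\|\ge\sqrt I\gamma/8$. By (17), $\mathbb E\|\nabla P(x_{\rm out})\|\ge50\epsilon/48$. The same inequality holds for some realization of the instance, which contradicts the guarantee.

It remains to note that
$$\frac{T_k}{\vartheta_k}\ge\frac\Delta{6C_0I\gamma s_k}\Big(\frac{\sigma_k}{2C_0\gamma}\Big)^q$$
and to substitute the value of $\gamma$. ∎

We now obtain each term of $\Lambda'$ from one choice of scales. Their maximum is at least half their sum. In every case, (15) holds for all sufficiently small $\epsilon$. The last three cases are needed only when $H>0$.

**The term $L\sigma^{q-1}$.** Take $I=1$, $\sigma_1=\sigma$ and $s_1=2\sigma/L$. Then (16) holds, and $\sigma_1^q/s_1=L\sigma^{q-1}/2$.

**The case $\nu>1/q$.** Take $I=1$ and $\sigma_1=Hs_1^\nu/2$. For any $s_1$, this gives (16), because $s_1^\nu\min\{1,t/s_1\}\le t^\nu$. With $s_1=(2\sigma/H)^{1/\nu}$, we have $\sigma_1=\sigma$ and $\sigma_1^q/s_1=\Omega(H^{1/\nu}\sigma^{q-1/\nu})$.

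**The case $\nu<1/q$.** Again take $I=1$ and $\sigma_1=Hs_1^\nu/2$, now with $s_1=50C_0r$. Then $\sigma_1\le\sigma$ for small $\epsilon$; when $\nu=0$, this follows from $H\le2\sigma$. We obtain $\sigma_1^q/s_1=\Omega(H^qr^{\nu q-1})$.

**The case $\nu=1/q$.** Take
$$I=\Big\lfloor\log_2\frac{(\sigma/H)^q}{50C_0r}\Big\rfloor,\qquad s_k=2^{-k}(\sigma/H)^q,\qquad\sigma_k^p=c_pH^ps_k^{p-1},\qquad c_p=\frac{1-2^{1-p}}6.$$
For small $\epsilon$, we have $I\ge\ell/2$, and $\sqrt I\,\epsilon\to0$ as $\epsilon\to0$. A geometric sum gives $\sum_k\sigma_k^p\le\sigma^p$. Splitting the sum in (16) at $s_k=t$ bounds it by
$$c_pH^p\Big(4\sum_{s_k\le t}s_k^{p-1}+t^p\sum_{s_k>t}s_k^{-1}\Big)\le c_pH^pt^{p-1}\Big(\frac4{1-2^{1-p}}+2\Big)\le(Ht^\nu)^p.$$
Finally, $\sigma_k^q/s_k=c_p^{q-1}H^q$ for every $k$. Lemma H.1 gives the term $H^q\ell^{(q-1)/2}$ of $\Lambda'$, which completes the proof. ∎
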